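# Composing Strictly Local Functions without Extra Symbols or Extra Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We study compositions of Input and Output Strictly Local (ISL and OSL) functions in which every stage is total, preserves length, and uses the same alphabet of at least two symbols. OSL is understood in the sense of Chandlee, Eyraud and Heinz (2015), in either direction. Let $f$ be a total length-preserving function that is subsequential or first-order definable, and whose outputs have unboundedly many preimages. We prove that $f$ is such a composition if and only if some substring is absent from all of its outputs. We also prove that five stages suffice for every total length-preserving rational function that neutralizes some pair of substrings in all contexts, and that three suffice if it is subsequential. Thus idealized long-distance sibilant harmony and unbounded tone plateauing are compositions of local substitutions. Sour grapes spreading on unrestricted inputs is not, however many stages are used.

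## 1 Introduction

In this paper we ask what ordered local processes can compute. Chandlee, Eyraud and Heinz (2014) proposed the ISL and OSL functions as a model of local phonological processes, and argued that these classes exclude many implausible subsequential mappings. A grammar, however, applies several processes in order. The force of the proposal therefore depends on how much of its restrictiveness survives composition.

If intermediate forms may contain new symbols, or may grow longer, none of it survives. An OSL function can write the state of any transducer beside each letter, and an ISL function can turn these annotations into the output. We therefore forbid both devices. A *cascade* is a composition of total, length-preserving ISL and OSL functions over one alphabet. Since every string is a possible input, a cascade begins with no room for annotations.

We show that the power of cascades is governed by a phonotactic condition. A cascade either merges only boundedly many inputs into each output, or bans some substring from all of its outputs. Conversely, every total length-preserving function that bans a substring, and is subsequential or first-order definable, is a cascade. Theorem 7 of Chandlee et al. (2014) shows that a Strictly Local input or output language does not make a subsequential function ISL or OSL. For length-preserving functions and cascades, one banned substring on either side is enough.

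The restrictions on alphabet and length come from Heinz and Lai (2013). They imposed them on the two-pass decomposition of Elgot and Mezei (1965), in the hope of excluding sour grapes spreading. Smith and O'Hara (2019) observed that predictable substrings can serve as markup in particular processes, and Lamont, O'Hara and Smith (2019) showed that two such passes still do not compute every rational function. That work allows arbitrary subsequential passes but only two of them, whereas we allow any number of local ones. Closure under composition has been studied for ISL functions alone by Chandlee, Heinz and Jardine (2018) and Lambert and Heinz (2023). We know of no earlier characterization for cascades.

The main difficulty is a circularity. A function that bans a substring discards information, and the discarded cells could hold annotations. But which cells may be discarded can depend on the very states that the annotations were meant to record.

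Our proofs borrow several ideas. The necessary condition adapts the Garden of Eden argument of Moore (1962). The constructions use the markers of Hedlund (1969) and Krieger (1982), and synchronization patterns scattered through a block, as in Levenshtein (1971). They also use commutators of gates, as in Barrington (1989) and Salo (2022), and computation in memory that is later restored, as in Buhrman et al. (2014).

§2 fixes notation. §3 states the results and proves the necessary condition. §4 applies the results to phonology. §5 gives the constructions, and §6 lists what remains open.

## 2 Preliminaries

The alphabet is $\Sigma=\{0,\dots,q-1\}$ with $q\ge2$, and letters are added modulo $q$. We write $x_i$ for the letter in cell $i$ of $x$, with $x_i=\#$ outside the string, and $x[i..j]$ for $x_i\cdots x_j$. A set of strings *omits a factor* if some string is a substring of none of its members. It is *thin* if it has $O(\theta^n)$ members of length $n$, for some $\theta<q$. A set that omits a factor is thin.

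A *map* is a total function $f:\Sigma^*\to\Sigma^*$ with $|f(x)|=|x|$ for all $x$. It is *bounded-to-one* if the sizes of the sets $f^{-1}(y)$ are bounded. Its *mirror image* reverses the input, applies $f$, and reverses the result.

Let $f^p(u)$ be the longest common prefix of $f(u\Sigma^*)$, and let $\mathtt{tails}_f(u)=\{(y,z)\mid f(uy)=f^p(u)z\}$. A map is *ISL* if, for some $k$, the last $k-1$ letters of $u$ determine $\mathtt{tails}_f(u)$. It is *OSL* if the last $k-1$ letters of $f^p(u)$ do so (Chandlee et al., 2015). It is *right OSL* if its mirror image is OSL.

A map is *rational* iff there are surjective morphisms $\nu:\Sigma^*\to S$ and $\mu:\Sigma^*\to T$ onto finite monoids, and a function $\omega$, such that
$$f(x)_i=\omega\big(\nu(x[1..i-1]),\,x_i,\,\mu(x[i+1..|x|])\big)\tag{1}$$
(Elgot and Mezei, 1965; Eilenberg, 1974). Rational maps are closed under composition and have regular images.

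We call $f$ *right-aperiodic* if $T$ can be chosen to contain no nontrivial group. This includes the maps whose output letters are first-order definable from the input and its order (McNaughton and Papert, 1971). It also includes the subsequential maps. A length-preserving subsequential transducer has bounded delay, so these are exactly the maps (1) in which $\mu(w)$ consists of the first $r$ letters of $w$, for some $r$. They too are closed under composition.

We use the following standard facts.

- Every finite monoid $T$ has an idempotent $e$ such that $eTe$ is a group with identity $e$.
- On five or more points, the alternating group is generated by the commutators of its elements. It is contained in the group generated by all conjugates of any non-identity permutation.
- Three-cycles whose supports form a connected hypergraph on all the points generate the alternating group.
- A string of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$ (Fine and Wilf, 1965).

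## 3 Cascades of Strictly Local Functions

**Definition 1 (Cascade).** A *rule* is a map that is ISL, OSL or right OSL. A *cascade* is a composition of finitely many rules. A *left cascade* uses only ISL and OSL rules.

**Theorem 1.** *Let $f$ be a right-aperiodic map that is not bounded-to-one. Then $f$ is a cascade iff its image omits a factor. If $f$ is subsequential and its image omits a factor, then $f$ is a left cascade.*

The necessary condition holds without any assumption on $T$.

**Theorem 2.** *Every cascade is bounded-to-one or has an image that omits a factor.*

Say that $f$ has a *local neutralization* if there are distinct strings $u,u'$ of equal length with $f(\alpha u\beta)=f(\alpha u'\beta)$ for all $\alpha,\beta$.

**Theorem 3.** *Let $f$ be a rational map.*

*(a) If $X\subseteq\Sigma^*$ omits a factor, then $f$ agrees on $X$ with a cascade of five rules: ISL, OSL, ISL, right OSL, ISL.*

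*(b) If $f$ has a local neutralization, then $f$ equals such a cascade.*

*If $f$ is subsequential, three rules (ISL, OSL, ISL) suffice in both cases.*

Theorem 3 and the remaining direction of Theorem 1 are proved in §5. Before proving Theorem 2, we establish two lemmas.

**Lemma 1.** *A map $x\mapsto y$ is ISL iff it has the form $y_i=\varphi(x[i-r..i+r])$. It is OSL iff it has the form $y_i=\varphi(y[i-r..i-1],x_i)$.*

*Proof.* In the first form, the last $2r$ input letters determine the tails. Conversely, an ISL map has a transducer whose state is the last $k-1$ input letters (Chandlee et al., 2014, Theorem 3). As length is preserved, the transducer lags behind its input by the length of the final output of its current state. So the letters emitted at step $j$, and their positions relative to $j$, depend only on $x[j-k+1..j]$. The same holds for the final output, and the first form follows.

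In the second form $f^p=f$, and the last $r$ output letters determine the tails. Conversely, let $f$ be OSL. If $f^p(ua)=f^p(u)$ for a letter $a$, then $u$ and $ua$ have the same tails. This gives $f(ua)=f(u)$, which is impossible. Hence $|f^p(u)|\ge|u|$, so $f^p=f$, and the second form follows. □

In particular, ISL maps are closed under composition and mirror image.

The next lemma is known (see Sin'ya, 2015).

**Lemma 2.** *A thin regular language omits a factor.*

*Proof.* Let a surjective morphism $\mu:\Sigma^*\to T$ recognize the language, and choose $v$ with $\mu(v)=e$. If no factor is omitted, the language contains some $\alpha v\beta$. For each $w$, choose $w'$ from a fixed finite set so that $\mu(w')$ is the inverse of $e\mu(w)e$ in $eTe$. Then the language contains $\alpha vwvw'\beta$. So it has at least $q^n$ members of length $n+O(1)$ and is not thin. □

*Proof of Theorem 2.* We first show that each rule is bounded-to-one or has a thin image.

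Suppose an ISL rule of radius $r$ sends more than $q^{4r}$ strings to one output. Two of them, $u<u'$ in lexicographic order, share their first $2r$ and last $2r$ letters. Replacing $u'$ by $u$ in any context leaves the output unchanged. So the least preimage of every output avoids $u'$, and the image is thin.

For an OSL rule, suppose $\varphi(w,\cdot)$ misses a letter $b$ for some $w\in\Sigma^r$. Then the image omits $wb$. Otherwise all these functions are permutations, and the input is determined by the output together with the first $r$ input letters. Right OSL rules are symmetric.

If all rules in a cascade are bounded-to-one, so is the cascade. If one has a thin image, so does the cascade, and Lemma 2 applies. □

**Remark 1.** Chandlee et al. (2014) defined OSL with $f$ in place of $f^p$. The OSL rules of Lemma 1 satisfy both definitions, so our constructions hold under either. Theorem 2 needs the later definition. The map $0x\mapsto x0$, $1x\mapsto1^{|x|+1}$ is OSL in the earlier sense and violates its conclusion.

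## 4 Relevance to Phonology

We illustrate the theorems with four idealized processes.

(2a) *Sibilant harmony*, over {s, ʃ, a}: every sibilant becomes identical to the first sibilant of the word.

(2b) *Tone plateauing*, over {H, L}: an L becomes H if there is an H somewhere on each side of it (see Jardine, 2016).

(2c) *Sour grapes*, over {+, −, ⊟}: a − becomes + if some + precedes it and no blocker ⊟ follows that +.

(2d) As (2c), except that a − immediately after an input + always becomes +.

Process (2a) neutralizes ss and sʃ in every context, so it is a composition of three local substitutions, with no tier. Process (2b) is not subsequential, but it neutralizes HLH and HHH, so five suffice.

Process (2c) sends $2^n$ strings to $+^{n+1}$, so it is not bounded-to-one. It fixes every string ending in ⊟, so its image omits no factor. By Theorem 2 it is not a cascade, whatever intermediate encoding is tried. Process (2d) neutralizes +−⊟ and ++⊟, and is a cascade of five rules.

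The contrast between (2c) and (2d) corresponds to the one that Smith and O'Hara (2019) draw between true and false sour grapes. Our result does not decide whether (2c) is weakly deterministic in the sense of Heinz and Lai (2013), since their passes need not be local.

The theorems also show how fragile this exclusion is. If inputs avoid even one substring, or one spare symbol is available, Theorem 3(a) produces sour grapes and every other rational map. On unrestricted inputs, every subsequential map that enforces a surface ban on some substring is a cascade, however unnatural its conditioning. A restrictive theory of whole grammars therefore needs more than locality and a ban on new symbols and added length. It might, for example, bound the windows or limit how processes feed one another.

## 5 Building Cascades

In §5.1 we compute on strings that already omit a factor. The other subsections show how to reach such strings without losing any information that $f$ needs.

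### 5.1 Computing when a factor is omitted

*Proof of Theorem 3.* We begin with (a) for subsequential $f$. We may take $X$ to be the set of all strings that avoid a fixed factor. Suppose it has $O(\theta^n)$ members of length $n$, and fix $L\ge2$ with $q^{1-1/L}>\theta$.

A *body* is a string in which every $L$-th cell and the last cell hold 1. Its other cells are used for storage. A *data frame* is the header $10^{3L}1$ followed by a body. A *filler frame* is the header $10^{2L}1$ followed by a body.

Choose $N$ so large that a data frame of any length $\ell\in[N,2N]$ can store three things: an element of $S$ in a fixed *state field*, an integer at most $2N+1$ in a second fixed field, and any member of $X$ of length $\ell$. Choose $N'\ge2N$ so that a filler frame of length $N'$ can store an element of $S$ and $2N$ letters.

*Cutting the input.* Let $n=|x|\ge N$. Begin with cuts at $0$ and $n$. The *window* of a position $i\in[N,n-N]$ is $x[i-N+1..i+N]$. Go through the strings $w\in\Sigma^{2N}$ that have no period below $N$, in a fixed order. For each, add cuts at all positions with window $w$ that are at distance at least $N$ from all earlier cuts.

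Two positions with the same such window are at least $N$ apart, so all resulting segments have length at least $N$. There are boundedly many rounds, so the cuts are locally determined.

In a segment longer than $2N$, every substring of length $2N$ has a period below $N$, since otherwise another cut would have been made. By the theorem of Fine and Wilf, consecutive such substrings have the same least period. The whole segment therefore has that period, and any $2N$ consecutive letters determine its periodic continuation.

*The first rule.* The ISL rule $g_1$ replaces a segment of length $m$ by a data frame of length $\ell=\min(m,2N)$. The frame stores $\min(m,2N+1)$ and the first $\ell$ letters of the segment, and its state field holds zeros. If $m>2N$, the frame is followed by the *blank* $0^{m-2N-1}1$. Write $z=g_1(x)$.

*The second rule.* We form $y$ by adding an increment to each cell of $z$. To each state field we add the code of the $\nu$-value of the input preceding that segment. To each blank we add successive filler frames of length $N'$. Each stores the $\nu$-value of the input preceding its first cell, and $2N$ letters of the periodic continuation from that cell. All other increments are zero. Thus the last filler in a blank may be truncated, and its last cell is increased by 1.

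This alteration creates no false header. A run of zeros that it creates or changes either has length below $2L$, or has length $2L+1<3L$. So every occurrence of a header in $y$ begins a frame of the indicated kind.

Call a frame an *anchor* if it is a data frame, or a filler whose header is followed by another filler header with no data header between them. Anchors are complete and unaltered. Any $4N'$ consecutive cells contain three whole frames, and hence a recognizable anchor.

From an anchor, or from the left boundary, the construction can be replayed using $y$ alone. A data frame reveals its input letters and whether a blank follows. Within a blank the increments are known in advance, so subtracting them reveals where the blank ends. Hence the increment at cell $i$ is a function $\varphi$ of $y[i-4N'..i-1]$. Set $\varphi=0$ on arguments that never arise. Then $y_i=z_i+\varphi(y[i-4N'..i-1])$ defines a bijective OSL rule $g_2$.

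*The third rule.* The same replay recovers $\nu(x[1..i-1])$ and $x[i..i+r]$ from a bounded neighborhood of cell $i$ in $y$. So an ISL rule $g_3$ outputs $f(x)$. On strings shorter than $N$, let $g_1$ be the identity and let $g_3=fg_2^{-1}$.

*Rational maps.* For general $f$, define $f_1$ on $X$ by cutting $x$ into segments of length $N$, except that the last has length in $[N,2N)$. Replace each segment by its data frame, with the state field filled in. Strings shorter than $N$ are unchanged. Then $f_1$ extends to a subsequential map, and $f_1(X)$ omits $0^{2N}$.

A transducer reading $f_1(x)$ from the right can locate the frames by their headers, keep track of $\mu$, and output $f(x)$ with bounded delay. So $f=f_2f_1$ on $X$, where $f_2$ is the mirror image of a subsequential map. Apply the three-rule construction to $f_1$ on $X$, and its mirror image to $f_2$ on $f_1(X)$. Merging the two adjacent ISL rules leaves five.

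*Part (b).* Put $w=0^{|u|+1}1u1$ and $w'=0^{|u|+1}1u'1$. Occurrences of these strings cannot overlap, so replacing every $w'$ by $w$ is an ISL rule $g_0$, and $fg_0=f$. The rule $g_0$ is not bounded-to-one, so its image omits a factor by Theorem 2. Apply (a) to that image and merge $g_0$ with the first rule. □

### 5.2 Permuting blocks

A rule cannot see its position modulo a block length. We now show that a reversible cascade can act as though it did.

A bijection has *type I* if it and its inverse are ISL. Examples are permutations of a bounded prefix or suffix, and length-preserving bijections that move only finitely many strings. A bijection has *type II* if it has the form $y_i=x_i+\varphi(y[i-r..i-1])$. It is then OSL and its inverse is ISL.

Let $G_0$ be the group generated by types I and II. Let $G$ be the group generated by $G_0$ and its mirror image. The members of $G_0$ are left cascades, and those of $G$ are cascades.

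Fix $H\ge0$ and $M\ge3$. If $|x|\ge H+M$, divide the part of $x$ after cell $H$ into *pieces* of length $M$, except that the last has length in $[M,2M)$. Shorter strings have no pieces.

**Lemma 3.** *For $M\le\ell<2M$, let $\pi_\ell$ be an even permutation of $\Sigma^\ell$. The map that applies $\pi_\ell$ to every piece of length $\ell$, and changes nothing else, belongs to $G_0$.*

*Proof.* It suffices to treat strings of large length $n$, since the others can be corrected by a type I map.

A *pattern* assigns a letter to each nonzero offset in $[-R,R]$. For large $R>M$, there is a pattern $Q$ that disagrees with each of its shifts by $1,\dots,R$ in at least five cells where both are defined. Indeed, each shift compares at least $(R-1)/2$ disjoint pairs of cells, so a random pattern works by a union bound. Fix such a $Q$, and a multiple $m>4R$ of $M$.

*Periodic additions.* Let $A_a$ add 1 to every cell congruent to $a$ modulo $m$. Let $D$ be the type II map $y_i=x_i+y_{i-m}$, with $\#$ read as 0. For $1\le a\le m$, let $E$ add 1 to cell $a$ alone. Then $A_a=DED^{-1}\in G_0$.

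*Isolating a residue.* Let $\gamma(Q',t)$ add 1 to $x_t$ if $R<t\le n-R$ and $x$ matches the pattern $Q'$ around $t$. Consider these gates for all $t$ and all $Q'$ that differ from $Q$ in at most two cells. They commute. This is clear if the centers coincide or are more than $R$ apart. Otherwise no string matches both patterns, so the two gates move disjoint sets of strings.

The product $\gamma=\prod_t\gamma(Q,t)$ has type I, because it neither creates nor destroys matches of $Q$. Write $\Delta_a g=A_agA_a^{-1}g^{-1}$. Conjugation by $A_a$ changes the pattern of a gate in the cell congruent to $a$, if the gate reads such a cell, and otherwise fixes the gate.

Consequently, in $\Delta_{t_0-R}\Delta_{t_0+R}\gamma$ the gates at $t$ cancel unless they read cells in both residue classes. Since $m>4R$, this forces $t\equiv t_0\pmod m$. At each such $t$ with $R<t\le n-R$, the resulting map adds to $x_t$ the value
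$$d_{Q(-R)}(x_{t-R})\cdot[\text{the inner cells match }Q]\cdot d_{Q(R)}(x_{t+R}).$$
Here brackets denote indicators, the inner cells are those at nonzero offsets strictly between $-R$ and $R$, and $d_c(z)=[z=c+1]-[z=c]$.

Further conjugation by periodic additions replaces $Q$ in this expression by any pattern. Integer combinations of the $d_c$ give every function whose values sum to 0 modulo $q$, including the constant 1. So, by multiplying these maps, we can add any fixed function of the inner cells to $x_t$ at all these positions $t$.

*Interior blocks.* A *controlled addition* on $\Sigma^M$ adds to one cell a function of the others. These operations include the cyclic shift of any single axis-parallel line. The commutator of the shifts of two lines crossing at $z$ is a three-cycle on $z$ and its two successors. These triples form a connected hypergraph, so $\pi_M$ is a product of controlled additions.

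Apply this product to the blocks of cells $H+jM+1,\dots,H+(j+1)M$, for integers $j$, one class of blocks modulo $m$ at a time. Every block at distance at least $R$ from both ends undergoes $\pi_M$. The other blocks undergo some product of controlled additions.

*The two ends.* Let $H'=H+R+3M$. It remains to apply a fixed permutation to the first $H'$ letters, which is a type I map, and a permutation depending on $n\bmod m$ to the last $H'$ letters. The latter permutations are even, being products of the $\pi_\ell$, their inverses, and controlled additions. A controlled addition has odd order when $q$ is odd, and acts on $\Sigma^{H'}$ as an even number of identical copies when $q$ is even.

Let $\kappa$ be the type I map that adds $[x_n=0]$ to $x_{n-1}$. Then $\Delta_a\kappa$ is the identity unless $n\equiv a\pmod m$, in which case it is a fixed non-identity permutation of the last $H'$ letters. Conjugate it by permutations of those letters and take products. This yields any even permutation of them, applied only when $n\equiv a$. □

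### 5.3 Making room

The next lemma breaks the circularity described in §1. Each block offers a separate supply of dispensable cells for every possible state. An OSL rule overwrites the supply that belongs to the actual state, and uses it to record that state.

Let $\mathcal A$ be a complete deterministic automaton with state set $P$ and initial state $p_0$. Fix $H\ge0$ and $L\ge1$. For each $p\in P$, let $U_p\subseteq\Sigma^L$ consist of $q$ strings that induce the same transformation of $P$. Let $\approx$ be the equivalence relation generated by
$$\alpha u\beta\approx\alpha u'\beta\qquad\text{for }|\alpha|\ge H\text{ and }u,u'\in U_{p_0\cdot\alpha}.$$

**Lemma 4.** *There are a left cascade $g$ whose image omits a factor, and a subsequential map $s$, such that $s(g(x))\approx x$ for all $x$.*

*Proof.* Identify $P\times P$ with a subset of an additive group $J=\Sigma^h$, and put $K=|J|$. We will choose a small $\varepsilon>0$ and then a large multiple $M$ of $L|P|$. Put $d=\lfloor\varepsilon M\rfloor$. Throughout, $M\le\ell<2M$.

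*Cubes.* Divide the first $M$ cells of $B\in\Sigma^\ell$ into slots of length $L$, and let each state *own* an equal share of the slots. A slot owned by $p$ is *live* if its content lies in $U_{p\cdot\alpha}$, where $\alpha$ is the part of $B$ before it. Changing a live slot within its set preserves the transformations induced by all prefixes that end at slot boundaries. It therefore preserves the live slots and their sets.

In a uniformly random $B$, each slot is live with probability $q^{1-L}$, given the earlier letters. By the Chernoff bound there are $\zeta,\eta\in(0,1)$ such that, for large $M$, all but a fraction $q^{-\eta M}$ of the strings have at least $\zeta M$ live slots for every owner. Call these strings *rich*. Choose $\varepsilon$ with
$$2K\varepsilon\le\zeta\qquad\text{and}\qquad2K\varepsilon(|P|+1)<\eta.$$
Varying the first $2Kd$ live slots of every owner partitions the rich strings into *cubes*. Each cube is a copy of $\Sigma^{2Kd|P|}$ in which every state owns $2Kd$ coordinates.

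*Zones.* We choose disjoint *zones* $D_j\subseteq\{h+1,\dots,M\}$ of size $d$, for $j\in J$, and strings $c_a\in\Sigma^M$, for $a\in J$, with the following property.

(∗) Suppose that $0<|t|\le M/2$, or that $t=0$, $j=j'$ and $a\ne a'$. Then at least three cells $i\in D_j$ satisfy $i+t\in D_{j'}$ and $(c_a)_i\ne(c_{a'})_{i+t}$.

To find them, choose the $c_a$ uniformly at random. Independently assign each cell after the $h$-th to at most one zone, each zone having probability $\varepsilon/2$. Each of the $O(M)$ requirements has at least $M/5$ independent chances, each succeeding with probability at least $\varepsilon^2/8$. So with probability tending to 1, (∗) holds and all zones have size at most $d$. Enlarge them to size $d$.

*Boxes.* View $Z\in\Sigma^\ell$ as a block of length $M$ followed by a truncated, possibly empty, block. The first $h$ letters of a block form its *pointer* $\tau\in J$. A cell in zone $D_j$ of a block is *free* if $j-\tau$ is a pair $(p,p')$ and an earlier cell of that zone in that block is nonzero. Its owner is $p'$ if it lies in the first block, and $p$ if it lies in the second.

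Varying the free cells does not change which cells are free, so it partitions $\Sigma^\ell$ into *boxes*. Strings whose zone cells are all zero form singleton boxes. They make up a fraction at least $q^{-2Kd}$ of $\Sigma^\ell$.

The *shape* of a box lists the number of free cells owned by each state. There are at most $(2Kd+1)^{|P|}$ shapes, and a cube can be cut into subcubes of any one shape. Assign disjoint subcubes to all non-singleton boxes, leaving at most one cube partly used for each shape. There are enough cubes, because for large $M$
$$(1-q^{-2Kd})q^\ell+(2Kd+1)^{|P|}q^{2Kd|P|}\le(1-q^{-\eta M})q^\ell.$$

Let $\pi_\ell$ carry each assigned subcube to its box, coordinate by coordinate and respecting owners. Let it carry the remaining strings to the singleton boxes, in such a way that $\pi_\ell$ is even. Then:

(†) If $Z,Z'$ lie in one box and differ only in cells owned by $p$, then $\pi_\ell^{-1}(Z)$ and $\pi_\ell^{-1}(Z')$ differ only by changes of live slots owned by $p$, each within its set.

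*The cascade.* First apply the $\pi_\ell$ to the pieces of $x$, using Lemma 3. After the first $H$ letters, the result consists of blocks $Z_1,Z_2,\dots$ of length $M$, the last possibly truncated. Put
$$p_1=p_0\cdot x[1..H],\qquad p_{k+1}=p_k\cdot\pi_M^{-1}(Z_k).$$
Whenever a piece begins with block $k$, the state $p_k$ is the true state of $\mathcal A$ on $x$ at that point.

Now make one left-to-right pass. Copy the first $H+M$ letters. In block $k\ge2$, with pointer $\tau$ and *tag* $a=(p_{k-1},p_k)$, do the following.

1. Replace the pointer by $j=\tau+a$.
2. In zone $D_j$, add $(c_a)_i$ to each cell $i$ up to and including the first nonzero cell, or to every cell if all are zero.
3. Overwrite each later cell $i$ of $D_j$ with $(c_a)_i$.
4. Copy all other cells.

Let $g$ be the composite of the two stages. In a piece beginning with block $k$, every overwritten cell is free and owned by $p_k$. This includes the cells of a final truncated block, whose tag is $(p_k,p_{k+1})$.

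*Decoding.* Given the tag of a block, its output determines all its cells except the overwritten ones. Fill those with zeros. By (†), this does not change the transformation induced by $\pi_M^{-1}(Z_k)$, so the next tag can be computed.

Let $s$ decode the blocks successively in this way, and then apply $\pi_\ell^{-1}$ to each piece. This needs finite memory and bounded delay, so $s$ can be taken to be a subsequential map. By (†), $s(g(x))\approx x$.

*The pass is OSL.* Call $Y\in\Sigma^M$ *valid for $a$* if, with $j$ its pointer, it agrees with $c_a$ on all but at most one cell of $D_j$. Every complete output block after the first is valid for its tag, and by (∗) for no other.

Consider a window of $M$ output cells that lies beyond cell $H+M$ and is not aligned with the blocks. It is displaced from some block by $t$, with $0<|t|\le M/2$. If it were valid, (∗) would give three conflicting cells, of which at most two could be exceptions. So the valid windows are exactly the aligned ones.

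The last $H+3M$ output symbols therefore either show the left boundary, or identify a complete block and its tag. Decoding forward from there gives the current position in the block, the current tag and pointer, and whether a nonzero cell of the selected zone has been met. Together with the input letter, these determine the output letter. So the pass is an OSL rule.

Finally, the image of $g$ omits $0^{H+3M}$. An occurrence would contain an aligned and a misaligned window with the same content, both beyond cell $H+M$. □

To apply Lemma 4 we need interchangeable strings. Let $f$ be given by (1), and let $a\in S$ and $b\in T$. Call strings $u,u'$ of equal length *$(a,b)$-equivalent* if they have the same images under $\nu$ and $\mu$, and $f(\alpha u\beta)=f(\alpha u'\beta)$ whenever $\nu(\alpha)=a$ and $\mu(\beta)=b$.

**Lemma 5.** *If the image of $f$ omits a factor, then $\Sigma^n$ has $O(\theta^n)$ classes under $(a,b)$-equivalence, for some $\theta<q$.*

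*Proof.* Fix $\alpha_0,\beta_0$ with $\nu(\alpha_0)=a$ and $\mu(\beta_0)=b$. The triple $(\nu(u),\mu(u),f(\alpha_0u\beta_0))$ takes $O(\theta^n)$ values, and it determines the class of $u$. Indeed, by (1), the output over $u$ depends on the context only through $a$ and $b$, and the output over the context depends on $u$ only through $\nu(u)$ and $\mu(u)$. □

*Proof of Theorem 1 for subsequential maps.* Necessity is Theorem 2. Suppose the image of $f$ omits a factor. Let $\mu$ record the first $r$ letters and put $v=0^r$, so that $\mu(v\beta)=\mu(v)$ for all $\beta$.

Let $\mathcal A$ be the automaton with state set $S$ that computes $\nu$, and put $H=0$. By Lemma 5, for large $n$ and each $a\in S$, there are $q$ strings $u\in\Sigma^n$ in one $(a,\mu(v))$-class. Let $U_a$ consist of the corresponding strings $uv$.

Then $x\approx x'$ implies $f(x)=f(x')$, so Lemma 4 gives $f=(fs)g$. The map $fs$ is subsequential. By Theorem 3(a), it agrees with a left cascade on the image of $g$. □

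### 5.4 Dependence on the right context

Now suppose only that $T$ has no nontrivial group. Fix an idempotent $e$ with $eTe=\{e\}$, and a nonempty $v$ with $\mu(v)=e$. Which cells are dispensable may now depend on the far end of the string. We bring that information to the left edge by reversible rules.

Fix $H\ge3$, and write inputs as $Bw$ with $|B|=H$. Shorter inputs are left unchanged. A language $C$ is a *control* if, for every even permutation $\pi$ of $\Sigma^H$, the group $G$ contains the map that sends $Bw$ to $\pi(B)w$ when $w\in C$, and fixes $Bw$ otherwise. A function of $w$ with finitely many values is *readable* if each of its level sets is a control.

**Lemma 6.** *Controls are closed under Boolean operations and under preimages by members of $G$. They include every language determined by a bounded prefix or a bounded suffix, and in particular every finite language.*

*Proof.* For complements, compose with an unconditional permutation of $B$. For intersections, take commutators. Bounded prefixes give type I maps.

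For $g\in G$, the map $\hat g(Bw)=Bg(w)$ is in $G$. For types I and II this holds because the left boundary can be detected locally. For the mirror image of a type II map, apply it to the whole string and then restore $B$ by a type I map. Conjugating by $\hat g$ gives closure under preimages.

Let $\psi\in\{0,1\}$ be a function of the last $r$ letters, and let $\Theta$ add $\psi$ to every letter before them. Then $\Theta=DED^{-1}\in G$. Here $D$ is the map $y_i=x_i+y_{i+1}$, with $\#$ read as 0, and the type I map $E$ computes $\psi$ from the last $r$ differences and adds it to the cell just before them.

For long $w$, the map $\hat\Theta^{-1}\Theta$ adds $\psi$ to each letter of $B$ and fixes $w$. Its conjugates by permutations of $B$ generate every even permutation controlled by $\psi$. Short strings are corrected by a type I map. □

Thus any function of finitely many readable functions is readable. So is any function of a bounded prefix or suffix of $g(w)$, for $g\in G$.

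**Lemma 7.** *The function $w\mapsto\mu(w)$ is readable.*

*Proof.* We may ignore finitely many $w$. Call a string *plain* if it avoids $v$. Choose a morphism $\hat\mu$ to a finite monoid that determines whether a string is plain, and the $\mu$-value of its longest plain suffix.

We will choose a block length $M$. For $0\le c<M$, set aside the last $c$ letters of $w$, and divide the rest into blocks from the right. Let $\rho_c$ be the maximal final run of complete plain blocks. Its *summary* consists of $\hat\mu(\rho_c)$, the parity of its number of blocks, and whether it begins at cell 1. We first show that the summary is readable. Whether $\rho_c$ is empty depends on a bounded suffix, so assume it is not.

*Three encodings.* Let $h$ cells suffice to store a summary. Take distinct strings $t_1,t_2,t_3$ of equal length, each containing $v$. Choose $L>h+|t_1|$ so that $q^{1-1/L}$ exceeds the growth rate of the plain strings. An *$i$-code* is a block of the form
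$$1^{h+2}\;0^L1\;0^h\;t_i\;1\;\text{body},$$
with bodies as in §5.1. The cells displayed as $0^h$ are its *register*.

For large $M$, the body can encode any plain block, with two codes to spare. Let $\pi_i$ exchange each plain block with its $i$-code, and exchange the two spare codes if that is needed to make $\pi_i$ even. It fixes all other blocks. Apply $\pi_i$ to all complete blocks, using the mirror image of Lemma 3, and call the result $z$.

Next apply a type II map $z\mapsto y$ whose increments vanish except in the $h$ cells after each occurrence of $\sigma=10^L1$ in $y$. There it tests whether $y$ has another $\sigma$ exactly $M$ cells earlier, followed after $h$ cells by $t_i$.

- If so, it adds the summary in that earlier register, updated by the block encoded in the following body. If these are unreadable, it adds zero.
- If not, it adds the summary of an empty run, recording whether the current code would begin at cell 1.

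*The run is undisturbed.* Suppose the run begins at cell $j$. No $\sigma$ in $y$ ends at a cell $k\in[j+1,j+h+1]$. Otherwise $y_{k-1}=0$ while $z_{k-1}=1$, so an earlier $\sigma$ ends within $h$ cells before $k-1$. Its final 1 would then lie among the $L$ zeros before $k$.

Hence increments caused from the left stop by cell $j+h$, and the first code's own $\sigma$ is intact. From there to the end of the run, the only stretches of $L$ zeros are those in the codes' copies of $\sigma$. So only registers are altered. Provided the test fails at the first code, the last block of the run in $y$ determines the correct summary.

*At most one encoding errs.* Suppose the test succeeds at the first code. The cells where it finds $t_i$ have zero increment, since $L>h+|t_i|$. So $z$ has $t_i$ there, in the block preceding the run.

If that block is incomplete, it was not permuted. If it is complete, it is non-plain in both $w$ and $z$, so it was either fixed by $\pi_i$ or was a spare $i$-code. In each case $w$ has $t_i$ in those cells. This can hold for at most one $i$.

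The summary is therefore the majority value of three readable functions, and is readable.

*Recovering $\mu(w)$.* Let $w_c$ be $\rho_c$ followed by the last $c$ letters of $w$, and let $w^*$ be the longest plain suffix of $w$. We can read $\hat\mu(w_c)$, the length of $w_c$ modulo $2M$, and whether $w_c=w$.

If some $w_c$ contains $v$, then $w$ is not plain and $\hat\mu(w_c)$ gives $\mu(w^*)$. Otherwise, by maximality of the runs, the lengths of the $w_c$ are the $M$ consecutive integers ending at $|w^*|$. Their residues modulo $2M$ identify the $c$ with $w_c=w^*$. In both cases we obtain $\mu(w^*)$ and learn whether $w$ is plain. The mirror construction reads the $\mu$-value of the longest plain prefix.

If $w$ is plain, we are done. Otherwise let $\alpha$ be the prefix of $w$ ending with the first occurrence of $v$, and let $\beta$ be the suffix beginning with the last. They extend the longest plain prefix and suffix by one known letter each, so $\mu(\alpha)$ and $\mu(\beta)$ are readable. Write $w=\alpha u$ and $vu=u'\beta$. Since $eTe=\{e\}$,
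$$\mu(w)=\mu(\alpha)\,e\,\mu(vu)=\mu(\alpha)\,e\,\mu(u')\,e\,\mu(\beta)=\mu(\alpha)\mu(\beta).\qquad\square$$

*Proof of Theorem 1.* Necessity is Theorem 2. Suppose the image of $f$ omits a factor. We first record $\mu(w)$ in the first $H$ cells, for a large $H$.

Put $k=3|T|$ and $m=\lfloor(1-1/k)q^H/k\rfloor$. Let $F:\Sigma^H\to\Sigma^H$ have $m$ preimage sets of size $k$, and let all its other nonempty preimage sets be singletons. Its image has at most $2q^H/k+k\le q^H/|T|$ elements.

By Lemma 5, for each $b\in T$ the $(1,b)$-classes in $\Sigma^H$ number $o(q^H)$. So there are $m$ disjoint sets of size $k$, each contained in one class. Choose an even permutation $\pi_b$ carrying these sets onto the large preimage sets of $F$. Choose even permutations $\pi'_b$, for $b\in T$, that carry the image of $F$ to pairwise disjoint sets. In both cases parity can be adjusted by a transposition within one of the sets concerned.

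By Lemma 7, the map
$$g_0(Bw)=\big(\pi'_bF\pi_b(B)\big)\,w,\qquad b=\mu(w),$$
is a cascade. The first $H$ letters of its output determine $b$ and a representative $B^*$ of the $(1,b)$-class of $B$. Let $D$ be an ISL rule that replaces those letters by $B^*$. Then $f=fDg_0$.

Let $\mathcal A$ read the first $H$ letters and thereafter keep the pair $(a,b)$. Here $b$ is the recorded value, and $a$ is the $\nu$-value of $B^*$ followed by the later letters read so far. On initial blocks that never arise, choose the pair arbitrarily.

By Lemma 5, for large $n$ and each pair $(a,b)$, there are $q$ strings $u\in\Sigma^n$ that are $(a,eb)$-equivalent and induce the same transformation of $\mathcal A$. Let $U_{(a,b)}$ consist of the corresponding strings $uv$. For the states that occur before $H$ letters have been read, use any one of these sets.

If $w=\alpha uv\beta$ and $\mu(w)=b$, then
$$eb=e\,\mu(\alpha u)\,e\,\mu(\beta)=\mu(v\beta).$$
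So replacing $uv$ by another member of its set preserves both $\mu(w)$ and the value of $fD$. It follows that $fD$ is constant on the $\approx$-class of each $g_0(x)$.

Lemma 4 now gives $f=(fDs)\,g\,g_0$. The map $fDs$ is rational, so by Theorem 3(a) it agrees with a cascade on the image of $g$. □

## 6 Conclusion

Among right-aperiodic maps that are not bounded-to-one, ordered local substitutions compute exactly those that ban a substring on the surface. By symmetry, the same holds when $S$ rather than $T$ has no nontrivial group. This criterion excludes sour grapes on unrestricted inputs, but admits every subsequential map that enforces such a ban.

Three questions remain open. First, we have not classified the bounded-to-one cascades. Second, we do not know whether an omitted factor suffices for every rational map. Our proofs do not cover maps that need nontrivial groups on both sides and have no local neutralization. Third, our constructions use very large windows, and the number of rules in Theorem 1 depends on the map. We do not know whether a constant number of rules always suffices, or how much of this power survives when windows are as small as those of attested processes.
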